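# A short proof of global superlinear convergence of the semi-smooth Newton method for regularized obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal–dual active set method is considered for the unilateral obstacle problem, regularized with a fixed penalty parameter. For coercive forms obeying the weak maximum principle, Ito and Kunisch proved global convergence and, by a separate argument, local superlinear convergence. Both results are derived here from one elementary inequality: each step after the first multiplies the error by at most a constant times a power of the measure of the set which leaves the active set. These sets are disjoint, so the factors tend to zero. Neither weak limits nor Newton differentiability are used. The proof also gives an explicit error bound of the form $(Ck^{-\theta})^k$.

**Mathematics Subject Classification.** 49J40, 49M15, 65K15.

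**Keywords and phrases.** Obstacle problem, primal–dual active set method, semi-smooth Newton method, superlinear convergence.

## 1. Introduction

The subject of this note is the iterative solution of the obstacle problem

$$\min\ \tfrac12 a(y,y)-(f,y)\quad\text{over } y\in H_0^1(\Omega),\quad y\le\psi\ \text{ a.e. in }\Omega, \tag{1.1}$$

in its regularized form

$$\begin{cases} a(y,v)+(\lambda,v)=(f,v)\quad\text{for all } v\in H_0^1(\Omega),\\ \lambda=\big(\bar\lambda+\gamma(y-\psi)\big)^+ .\end{cases} \tag{1.2}$$

Here $\gamma>0$ and $\bar\lambda\in L^2(\Omega)$ are fixed, $(\cdot,\cdot)$ is the $L^2(\Omega)$ inner product, and $t^\pm=\max(0,\pm t)$. We denote the solution of (1.2) by $(y_\gamma,\lambda_\gamma)$. The semi-smooth Newton method for this system takes the following form.

**Primal–dual active set algorithm.**

(i) Take any $y_0\in H_0^1(\Omega)$ and put $k=0$.

(ii) Put $\mathcal A_{k+1}=\{x\in\Omega:\ (\bar\lambda+\gamma(y_k-\psi))(x)>0\}$.

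(iii) Determine $(y_{k+1},\lambda_{k+1})\in H_0^1(\Omega)\times L^2(\Omega)$ from the linear system

$$\begin{cases} a(y_{k+1},v)+(\lambda_{k+1},v)=(f,v)\quad\text{for all } v\in H_0^1(\Omega),\\ \lambda_{k+1}=\chi_{\mathcal A_{k+1}}\big(\bar\lambda+\gamma(y_{k+1}-\psi)\big).\end{cases} \tag{1.3}$$

(iv) Increase $k$ by one and return to (ii).

Let $a$ be bounded and coercive and satisfy the weak maximum principle. The main result of Ito and Kunisch [4] then has two parts.

- *Global convergence* [4, Th. 2.1]. For every $y_0$, the iterates converge to $(y_\gamma,\lambda_\gamma)$ in $H_0^1(\Omega)\times L^2(\Omega)$.
- *Local superlinear convergence* [4, Th. 2.2]. The convergence is superlinear if $\lambda_0=f-Ay_0$ is close enough to $\lambda_\gamma$ in $L^2(\Omega)$. Here $A:H_0^1(\Omega)\to H^{-1}(\Omega)$ is the operator defined by $a$.

In [4] the first part is obtained from four comparison results, followed by passage to pointwise and weak limits, identification of the limit, and an upgrade to strong convergence. The second part rests on a reduced equation for $\lambda$, a chain rule, a uniform bound for the inverse generalized derivatives, and two results from [2], see also [9]. These are the Newton differentiability of the max operation from $L^p$ to $L^2$ for $p>2$, and an abstract local convergence theorem.

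The local theory is presented at length in [5] and was simplified by Schiela [7]. Policy iteration has been analyzed along similar lines, see *e.g.* [1, 8]. In all the proofs known to us, the Newton remainder is small *because the iterate is close to the solution*. Convergence from an arbitrary starting point therefore has to be established first, by other means.

We use instead a quantity which is small for a reason unrelated to the error, namely the measure of

$$D_k=\mathcal A_k\setminus\mathcal A_{k+1}.$$

The active sets decrease for $k\ge2$, so the $D_k$ are disjoint and their measures tend to zero. Moreover, completing a square shows that the errors $e_k=y_k-y_\gamma$ satisfy

$$a(e_k,e_k)\le\frac\gamma4\int_{D_k}e_{k-1}^2\,dx,\qquad k\ge 2. \tag{1.4}$$

Convergence and its superlinear rate follow simultaneously. Of the steps listed above only the monotonicity of the iterates and active sets remains, and it is proved below in a few lines.

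Several ingredients are known. The monotonicity is from [4, Props. 2.2 and 2.3], and our proof of it is the usual policy improvement argument, *cf.* [1]. Gaining a power of the measure of a small set from Hölder's inequality is the norm gap device of [2, 9]. The closest use of the sets $D_k$ that we know is by Wang and Zhou [10, Sect. 4.1]. For finite-horizon optimal stopping they bound the error in terms of the corresponding switching sets, and use disjointness to sum these bounds and prove convergence with growing penalty parameters. They also discuss known factorial rates for regularized finite-horizon problems. We have not found (1.4), or the resulting contraction by a power of the measure of $D_k$, in the literature.

Section 2 contains the whole proof. Section 3 collects the explicit rate and some complements, none of which is needed in Section 2. The limit $\gamma\to\infty$ and bilateral constraints, also studied in [4], are not considered.

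We close the introduction with the one inequality on which the estimates rely. Let $\Omega\subset\mathbb R^n$ be a bounded domain, $m$ the Lebesgue measure, and $\|\cdot\|$ the norm of $H_0^1(\Omega)$. By Sobolev's inequality there are $p\in(2,\infty)$ and $S>0$ such that $|v|_{L^p}\le S\|v\|$ on $H_0^1(\Omega)$. With $\theta=\frac12-\frac1p>0$, Hölder's inequality gives

$$|v|_{L^2(D)}\le S\,m(D)^\theta\,\|v\|\qquad\text{for } v\in H_0^1(\Omega)\text{ and measurable } D\subset\Omega. \tag{1.5}$$

One may take $\theta=1/n$ if $n\ge3$, and any $\theta\in(0,\frac12)$ if $n\le2$. In particular $|v|_{L^2}\le P\|v\|$, where $P=S\,m(\Omega)^\theta$.

## 2. Global superlinear convergence for the regularized problem

Let $f,\psi,\bar\lambda\in L^2(\Omega)$ and $\gamma>0$. The bounded bilinear form $a$ on $H_0^1(\Omega)$ need not be symmetric. As in [4], we assume that for some $\nu>0$ and all $v\in H_0^1(\Omega)$

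$$a(v,v)\ge\nu\|v\|^2, \tag{2.1}$$

$$a(v,v^+)\le0\quad\Longrightarrow\quad v^+=0. \tag{2.2}$$

Both (1.2) and (1.3) are uniquely solvable for the usual reason. After elimination of the multiplier, each reads $Ty=f$ with $T:H_0^1(\Omega)\to H^{-1}(\Omega)$ Lipschitz continuous and strongly monotone. If $R:H^{-1}(\Omega)\to H_0^1(\Omega)$ is the Riesz map, then $y\mapsto y-\tau R(Ty-f)$ is a contraction for small $\tau>0$.

Pointwise relations and set inclusions are understood up to null sets. We abbreviate

$$z=\bar\lambda+\gamma(y_\gamma-\psi),\qquad z_k=\bar\lambda+\gamma(y_k-\psi)=z+\gamma e_k .$$

Thus $\lambda_\gamma=z^+$, $\mathcal A_{k+1}=\{z_k>0\}$, and $\lambda_k=\chi_{\mathcal A_k}z_k$ for $k\ge1$. Subtracting (1.2) from (1.3) and testing with the error, we obtain

$$\nu\|e_k\|^2\le a(e_k,e_k)=(\lambda_\gamma-\lambda_k,e_k),\qquad k\ge1. \tag{2.3}$$

**Proposition 2.1.** *For $k\ge2$ one has $\mathcal A_{k+1}\subset\mathcal A_k$. Hence the sets $D_k=\mathcal A_k\setminus\mathcal A_{k+1}$, $k\ge2$, are pairwise disjoint and $\sum_{k\ge2}m(D_k)\le m(\Omega)$.*

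*Proof.* Let $k\ge2$ and $w=y_k-y_{k-1}$. Since $\lambda_{k-1}\le z_{k-1}^+=\chi_{\mathcal A_k}z_{k-1}$, we have $\lambda_k-\lambda_{k-1}\ge\gamma\chi_{\mathcal A_k}w$. Therefore

$$a(w,w^+)=-(\lambda_k-\lambda_{k-1},w^+)\le0 .$$

By (2.2), $w\le0$. Thus $z_k\le z_{k-1}$, which gives the inclusion. □

**Proposition 2.2.** *For $k\ge2$ the following inequalities hold a.e. in $\Omega$:*

$$(\lambda_\gamma-\lambda_k)\,e_k\le\frac\gamma4\,\chi_{D_k}e_{k-1}^2,\qquad |\lambda_\gamma-\lambda_k|\le\gamma|e_k|+\gamma\chi_{D_k}|e_{k-1}|. \tag{2.4}$$

*Proof.* Outside $D_k$ we have $\chi_{\mathcal A_k}=\chi_{\mathcal A_{k+1}}$ by Proposition 2.1, so $\lambda_\gamma-\lambda_k=z^+-(z+\gamma e_k)^+$. Both inequalities hold there, because $t\mapsto t^+$ is nondecreasing and has Lipschitz constant $1$.

On $D_k$ we have $\lambda_k=z+\gamma e_k$ and $z+\gamma e_{k-1}>0$. Consequently

$$\lambda_\gamma-\lambda_k=z^--\gamma e_k\qquad\text{and}\qquad 0\le z^-\le\gamma|e_{k-1}| .$$

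This gives the second inequality. The first follows from $(z^--\gamma e_k)e_k\le (z^-)^2/(4\gamma)$. □

**Theorem 2.1.** *Assume (2.1) and (2.2), and put $\kappa=\frac S2\sqrt{\gamma/\nu}$ and $C=\gamma(P\kappa+S)P/\nu$. Then for every $y_0\in H_0^1(\Omega)$ and all $k\ge2$*

$$\|y_k-y_\gamma\|\le\kappa\,m(D_k)^\theta\,\|y_{k-1}-y_\gamma\|, \tag{2.5}$$

$$|\lambda_k-\lambda_\gamma|_{L^2}\le C\,m(D_k)^\theta\,|\lambda_{k-1}-\lambda_\gamma|_{L^2}, \tag{2.6}$$

*and $m(D_k)\to0$. In particular, from every starting point $(y_k,\lambda_k)$ converges to $(y_\gamma,\lambda_\gamma)$ in $H_0^1(\Omega)\times L^2(\Omega)$, and the convergence is q-superlinear.*

*Proof.* By (2.3), the first inequality in (2.4), and (1.5),

$$\nu\|e_k\|^2\le a(e_k,e_k)\le\frac\gamma4\int_{D_k}e_{k-1}^2\,dx\le\frac\gamma4\,S^2m(D_k)^{2\theta}\|e_{k-1}\|^2 .$$

This proves (2.5). The second inequality in (2.4), together with (1.5) and (2.5), yields

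$$|\lambda_k-\lambda_\gamma|_{L^2}\le\gamma(P\kappa+S)\,m(D_k)^\theta\|e_{k-1}\| .$$

Since $\|e_{k-1}\|\le\frac P\nu|\lambda_{k-1}-\lambda_\gamma|_{L^2}$ by (2.3), we obtain (2.6). Finally $m(D_k)\to0$ by Proposition 2.1. The factors in (2.5) and (2.6) thus tend to zero, and hence so do the errors. □

Theorem 2.1 contains Theorems 2.1 and 2.2 of [4], with no condition on $\lambda_0$.

**Remark 2.1.** Suppose that $A$ is an isomorphism from $H^2(\Omega)\cap H_0^1(\Omega)$ onto $L^2(\Omega)$. Since $Ae_k=\lambda_\gamma-\lambda_k$, the quantities $|e_k|_{H^2}$ and $|\lambda_k-\lambda_\gamma|_{L^2}$ are comparable, uniformly in $k\ge1$. By (2.6), $y_k\to y_\gamma$ superlinearly in $H^2(\Omega)$. This covers the $H^2$ versions of the two theorems in [4].

## 3. Rate of convergence and further remarks

So far we have used only that $m(D_k)\to0$. The bound on the sum gives a rate, without strict complementarity or any regularity of the free boundary.

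**Corollary 3.1.** *Under the assumptions of Theorem 2.1, for every $k\ge1$*

$$\|y_{k+1}-y_\gamma\|\le\left(\frac{\kappa\,m(\Omega)^\theta}{k^\theta}\right)^{k}\|y_1-y_\gamma\|. \tag{3.1}$$

*The same estimate holds for the multipliers in $L^2(\Omega)$, with $C$ in place of $\kappa$.*

*Proof.* By Proposition 2.1 and the inequality of arithmetic and geometric means, $\prod_{j=2}^{k+1}m(D_j)\le(m(\Omega)/k)^k$. Now iterate (2.5), respectively (2.6). □

### 3.1. Finite differences

The proofs apply unchanged to the five-point discretization of $-\Delta$ on the unit square with mesh size $h$. Replace $H_0^1(\Omega)$ by the grid functions vanishing on the boundary, and let $m$ give mass $h^2$ to each interior node. Put

$$a(u,v)=\sum_{\text{edges }\{x,x'\}}\big(u(x)-u(x')\big)\big(v(x)-v(x')\big),\qquad\|v\|^2=a(v,v).$$

Only (2.1), (2.2) and (1.5) have to be checked. The first holds with $\nu=1$. The second follows from $(s-t)(s^+-t^+)\ge(s^+-t^+)^2$.

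For (1.5) we use Ladyzhenskaya's classical argument. Let $r_j$ and $c_i$ be the sums of the squared differences of $v$ along row $j$ and column $i$. The Cauchy–Schwarz inequality gives $v_{ij}^2\le r_j/h$ and $v_{ij}^2\le c_i/h$, so that

$$h^2\sum_{i,j}v_{ij}^4\le\Big(\sum_jr_j\Big)\Big(\sum_ic_i\Big)\le\|v\|^4 .$$

Thus (1.5) holds with $S=1$ and $\theta=\frac14$. As the total mass is at most $1$, (3.1) gives

$$\|y_{k+1}-y_\gamma\|\le\Big(\frac{\gamma^2}{16k}\Big)^{k/4}\|y_1-y_\gamma\|$$

for the discrete iterates and the discrete solution. For fixed $\gamma$ the factor is independent of the mesh, the data and the starting point. It is informative only for $k>\gamma^2/16$, and we make no claim that its dependence on $\gamma$ is sharp. A local mesh-independence result for control constrained problems is given in [3]. The growth of iteration numbers under mesh refinement in the absence of regularization is studied in [6].

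### 3.2. The role of the maximum principle

Although (2.2) is a standing assumption in [4], the proof of the local theorem there does not use it. For completeness we recover this case too. The argument is the standard one of [2, 7, 9], written in the present notation.

**Proposition 3.1.** *Assume (2.1), but not necessarily (2.2). For every $\varepsilon>0$ there is $\delta>0$ such that, for all $k\ge0$,*

$$\|e_k\|\le\delta\quad\Longrightarrow\quad\|e_{k+1}\|+|\lambda_{k+1}-\lambda_\gamma|_{L^2}\le\varepsilon\|e_k\| .$$

*Proof.* Put $r=z^+-\chi_{\mathcal A_{k+1}}z$, so that $\lambda_\gamma-\lambda_{k+1}=r-\gamma\chi_{\mathcal A_{k+1}}e_{k+1}$. From (2.3) we get

$$\|e_{k+1}\|\le\frac P\nu|r|_{L^2},\qquad|\lambda_{k+1}-\lambda_\gamma|_{L^2}\le\Big(1+\frac{\gamma P^2}\nu\Big)|r|_{L^2}.$$

The function $r$ vanishes unless $z_k\le0<z$ or $z<0<z_k$, and in these cases $r=|z|\le\gamma|e_k|$. With $N=\{0<|z|\le\gamma|e_k|\}$, (1.5) therefore gives $|r|_{L^2}\le\gamma S\,m(N)^\theta\|e_k\|$. If $\|e_k\|\le\delta$, then by Chebyshev's inequality

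$$m(N)\le m(\{0<|z|\le t\})+(\gamma P\delta/t)^2\qquad\text{for every }t>0 .$$

The right-hand side is made arbitrarily small by choosing first $t$ and then $\delta$. □

If $\lambda_0=f-Ay_0\in L^2(\Omega)$, then (2.3) also holds for $k=0$, and $\|e_0\|\le\frac P\nu|\lambda_0-\lambda_\gamma|_{L^2}$. For $\lambda_0$ close to $\lambda_\gamma$, Proposition 3.1 with $\varepsilon=\frac12$ gives convergence. Applied with arbitrary $\varepsilon$, it then shows that the convergence is superlinear.

The set $N$ is known to be small only when $e_k$ is small, whereas $m(D_k)\to0$ is known in advance. This is why Section 2 needs no separate proof of global convergence.
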